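# Bias Repair: Sample-Optimal Nonconvex Minimax Fair Classification over Hierarchical Networks

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Minimax fair learning over client-edge-cloud networks is analyzed as a generic nonconvex-concave problem, but it is tested on softmax classifiers whose edge areas differ in their label proportions. We ask whether this structure lowers the cost of fairness, and we show that it yields a better rate. The best general method needs $O(\epsilon^{-5})$ samples to reach a Moreau gradient of size $\epsilon$. We propose HierRepair, which trains with coarse loss estimates and then corrects only the output biases. For logits of range $B$ and any convex set of edge weights, it uses $O(\epsilon^{-2})$ communication rounds and $O(\epsilon^{-4})$ samples. With smooth sample losses, the sample count falls to $O(\epsilon^{-3}+\min\{e^{2B}\epsilon^{-2},\epsilon^{-4}\})$. The hidden constants are polynomial in the problem parameters, and no constraint qualification is assumed. We prove that the second term is unavoidable. Hence 4 is the optimal exponent among bounds that are polynomial in $B$.

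## CCS CONCEPTS

• **Computing methodologies** → **Distributed algorithms**; • **Theory of computation** → **Nonconvex optimization**.

## KEYWORDS

Minimax fairness, label skew, sample complexity, hierarchical networks

## 1 INTRODUCTION

A model trained for its average loss may serve some parts of a network poorly. Minimax fair learning [13] instead solves

$$\min_{\theta}\Phi(\theta),\qquad \Phi(\theta)=\max_{p\in\mathcal P}\sum_{a\in\mathcal E}p_af_a(\theta),\tag{1}$$

where $f_a$ is the loss of edge area $a$ and $\mathcal P$ is a convex set of edge weights. For nonconvex losses, a point is called $\epsilon$-stationary if the Moreau envelope of $\Phi$ has gradient norm at most $\epsilon$ there.

Xu, Wang, Liang, Boudreau, and Sokun [25] introduced HierMinimax to solve (1) over a client-edge-cloud network. Their bound corresponds to $O(\epsilon^{-8})$ communication rounds. The best sample bound we know of for general problems of this form is $O(\epsilon^{-5})$ [27]. Its bottleneck is the estimation of losses. Stationarity depends on which areas are worst off up to an error of order $\epsilon^2$, and the method maintains that accuracy throughout training.

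The two main experiments of [25] have more structure than (1). The model ends in a softmax layer with trainable biases. Each area holds either one class or a mixture of its own class and shared data. Worst-class training is also a standard test problem in nonconvex-concave optimization [15]. This leads to our question: *can the output biases remove the need for accurate loss estimates during training?*

One would like to train with losses known only to accuracy $\epsilon$ and let the biases absorb the error afterwards. There are three obstacles: 1) One step gains only about $\epsilon^2$, which is far less than the error in the losses. 2) When some classes are rarely confused, the map from biases to losses has a condition number exponential in the logit range. 3) A small correction of the losses may therefore need a large change of the biases, and smoothness alone does not keep the gradient small. Our contributions are the following.

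- We prove a stability inequality for softmax classifiers. Near a point that is stationary in the biases, any bias change that moves the class losses a little also moves the predictions a little, on average under the current weights. The bias change itself may be large, and no condition number appears.
- We deduce that one correction of the biases turns an $\epsilon$-approximate solution of the first-order conditions into an $O(\epsilon)$-stationary point. The generic conversion gives only $O(\sqrt\epsilon)$.
- We propose HierRepair, which attains the bounds in Table 1 for every label skew and every compact convex $\mathcal P$. During training it estimates losses only once every $\Theta(1/\epsilon)$ rounds.
- We prove that every algorithm needs $\Omega(\Lambda)$ samples, where
$$\Lambda=\min\{e^{2B}\epsilon^{-2},\ \epsilon^{-4}\}.$$
With smooth sample losses, HierRepair is thus sample-optimal whenever $B\ge\frac12\log(1/\epsilon)$, up to factors polynomial in the problem parameters.

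Section 2 reviews earlier work, and Section 3 defines the problem. Sections 4 and 5 present the algorithm and its analysis. Section 6 gives examples, and Section 7 concludes.

**Table 1: Cost of an $\epsilon$-stationary point.** We omit logarithms and factors polynomial in the problem parameters, including $B$. "Smooth samples" means mean-square smoothness. For [27], one iteration is counted as one round.

| Reference | Setting | Rounds | Gradient evaluations | Loss evaluations |
|---|---|---|---|---|
| [25] | general | $\epsilon^{-8}$ | $\epsilon^{-8}$ | $\epsilon^{-8}$ |
| [17] | general, centralized | N/A | $\epsilon^{-6}$ | $\epsilon^{-6}$ |
| [27] | general, smooth samples | $\epsilon^{-2}$ | $\epsilon^{-3}$ | $\epsilon^{-5}$ |
| Theorem 2 | softmax, label skew | $\epsilon^{-2}$ | $\epsilon^{-4}$ | $\epsilon^{-3}+\Lambda$ |
| Theorem 2 | the same, smooth samples | $\epsilon^{-2}$ | $\epsilon^{-3}$ | $\epsilon^{-3}+\Lambda$ |

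## 2 RELATED WORK

### 2.1 Nonconvex Minimax Fair Optimization

Problem (1) was studied over two-layer networks in [5, 9, 13] and over three layers in [25]. General stochastic nonconvex-concave problems can be solved with $\tilde O(\epsilon^{-6})$ samples [17]. Recent lower bounds [19, 24] concern that general class.

The closest rates come from methods that exploit linearity in $p$. Variance-reduced prox-linear methods use $O(\epsilon^{-5})$ loss evaluations and $O(\epsilon^{-3})$ gradient evaluations [20, 27]. The stationarity measure of [27] is equivalent to ours up to constants [6]. Chen et al. [4] obtain $O(\epsilon^{-5})$ for a weaker measure and convert it under a lower bound on the singular values of the Jacobian. Faster rates for a finite maximum are known under strict complementarity [26], including $O(\epsilon^{-4})$ samples in a federated setting [18]. Those bounds contain instance-dependent regularity constants, which ours do not.

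### 2.2 Adjustment of Output Biases

Shifting the logits after training is an established response to class imbalance [12], and it has been used for worst-class objectives [22, 23]. Those guarantees compare the adjusted model with an optimal scorer and depend on how well the original model is calibrated. We use the same operation for another purpose: to obtain stationarity in all parameters of a nonconvex model. We are not aware of an earlier result of this kind.

Several of our tools are standard. Training uses prox-linear steps [6] and the SARAH/SPIDER estimator [7, 14]. The analysis of the biases uses span contraction and the convex formulation of a discounted fixed point, both familiar from Markov decision processes [16] and nonlinear Perron–Frobenius theory [8]. Lemma 1 was suggested by Kac's return-time formula [10], and its proof uses a hinge test function as in Tanaka's formula for local time.

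## 3 MINIMAX FAIR CLASSIFICATION OVER CLIENT-EDGE-CLOUD ARCHITECTURE

There are $N\ge2$ classes, and class $i$ has feature distribution $D_i$. The model is $\theta=(w,b)\in\Theta=\mathcal W\times\mathbb R^N$, where $\mathcal W$ is closed and convex and $b$ is the vector of output biases. Given logits $z(w;x)\in\mathbb R^N$, define the prediction, the sample loss, and the class loss by

$$\pi(\theta;x)=\operatorname{softmax}(z(w;x)+b),\quad \ell_i(\theta;x)=-\log\pi_i(\theta;x),\quad r_i(\theta)=\mathbb E_{D_i}\ell_i(\theta;x).$$

Area $a$ has label proportions $A_{ai}$, so $f_a=\sum_iA_{ai}r_i$. Let $\mathcal P$ be any nonempty compact convex set of probability vectors over the areas. Then $\mathcal Q=\{A^\top p:p\in\mathcal P\}$ is a compact convex set of class weights, and

$$\Phi(\theta)=h(r(\theta)),\qquad h(y)=\max_{q\in\mathcal Q}q^\top y.$$

With $L$ the smoothness constant of Section 5, we use the stationarity measure of [25]:

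$$S(\theta)=\|\nabla\Phi_{1/2L}(\theta)\|=2L\|\theta-\theta^+\|,\qquad \theta^+=\arg\min_{\theta'\in\Theta}\{\Phi(\theta')+L\|\theta'-\theta\|^2\}.$$

Our goal is an output with $\mathbb E S\le\epsilon$.

Each class is assigned to an area whose clients can draw independent samples of it. The clients split every batch, and their edge server averages the results. In one *round*, the cloud broadcasts a model and receives one report per class. A *forward pass* computes $\pi(\theta;x)$, and hence the loss, for one sample. A *gradient evaluation* computes $\nabla\ell_i(\theta;x)$.

We write $\operatorname{sp}(v)=\max_iv_i-\min_iv_i$. The *soft confusion matrix* is the stochastic matrix

$$C_{ij}(\theta)=\mathbb E_{D_i}\pi_j(\theta;x).$$

The Jacobian of $r$ with respect to $b$ is $C-I$. Thus the bias gradient of $q^\top r$ is $C^\top q-q$.

## 4 HIERARCHICAL TRAINING WITH BIAS REPAIR

HierRepair has two phases, each run once. Phase 1 trains the model against a vector $y$ of *nominal losses* kept by the cloud. Phase 2 changes the biases so that the true losses agree with $y$ up to a common constant. The parameters, including the logit range $B$, are specified in Section 5.

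**Algorithm 1** HierRepair

*Phase 1*

1. The cloud picks $w^0\in\mathcal W$ and sets $\theta^0=(w^0,0)$.
2. For $k=0,\dots,K-1$, where $K=M\tau$:
   - If $\tau$ divides $k$, the areas estimate $r(\theta^k)$ from $m_0$ fresh samples per class, and the result is $y^k$. Otherwise, $y^k=\tilde y^k$.
   - The areas send an estimate $J^k$ of the Jacobian $\nabla r(\theta^k)$.
   - The cloud computes $\theta^{k+1}$ and $\tilde y^{k+1}$ by (2).
3. The cloud draws $k$ uniformly from $\{1,\dots,K\}$ and sets $(w,b)=\theta^k$ and $y=\tilde y^k$.

*Phase 2*

4. The clients store the logits $z(w;x)$ of $n$ fresh samples per class.
5. The cloud finds $b'$ by approximately minimizing (3), and outputs $(w,b')$.

### 4.1 Phase 1: Training with Nominal Losses

The cloud takes a prox-linear step and extrapolates the nominal losses:

$$\begin{aligned}\theta^{k+1}&=\arg\min_{\theta\in\Theta}\big\{h\big(y^k+J^k(\theta-\theta^k)\big)+L\|\theta-\theta^k\|^2\big\},\\ \tilde y^{k+1}&=y^k+J^k(\theta^{k+1}-\theta^k).\end{aligned}\tag{2}$$

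We call the $\tau$ rounds that share one loss estimate an *epoch*. The error of that estimate is charged once per epoch, so it can be much larger than the gain of a single step.

There are two ways to form row $i$ of $J^k$. The *plain estimator* averages $m_1$ fresh sample gradients in every round. The *recursive estimator* does so only at the start of an epoch. In the other rounds, it adds to $J_i^{k-1}$ the average of $\nabla\ell_i(\theta^k;x)-\nabla\ell_i(\theta^{k-1};x)$ over $m_2$ fresh samples.

### 4.2 Phase 2: Bias Repair

Let $\hat r(b)$ be the vector of empirical class losses on the stored logits. The cloud adds a constant to $y$ so that $\sum_ie^{-y_i}=1$. For a parameter $\alpha\in(0,1)$, it considers the convex function

$$V(b)=\frac1N\sum_ib_i+\max_i\Big\{\frac{(1-\alpha)\hat r_i(b)-y_i}{\alpha}-b_i\Big\}.\tag{3}$$

It runs the ellipsoid method on the cube $\|b+y\|_\infty\le B/\alpha$ to find a point $b'$ whose value is within $\alpha B/N$ of the minimum. Each iteration is one round. The report for a class consists of its empirical loss and its row of the empirical confusion matrix, which together are $N+1$ numbers.

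## 5 CONVERGENCE ANALYSIS

We use constants $B,G,L\ge1$. Auxiliary facts are collected in Appendix A.

**Assumption 1 (Bounded Logits).** *For all $w\in\mathcal W$ and all $x$, $z(w;x)\in[0,B]^N$.*

**Assumption 2 (Bounded Gradients).** *Each $z_j(w;x)+b_j$ is differentiable in $\theta$, with gradient norm at most $G$.*

**Assumption 3 (Smoothness).** *Each $\nabla r_i$ is $L$-Lipschitz on $\Theta$.*

Only the recursive estimator needs the next assumption.

**Assumption 4 (Smooth Samples).** *For all $i,\theta,\theta'$, $\mathbb E_{D_i}\|\nabla\ell_i(\theta;x)-\nabla\ell_i(\theta';x)\|^2\le L^2\|\theta-\theta'\|^2$.*

### 5.1 Effect of the Repair

The following lemma is the main step.

**Lemma 1 (Bounded Change of Predictions).** *Under Assumption 1, let $\theta=(w,b)$ and $\theta'=(w,b')$, and let $q$ be any probability vector. For every class $k$,*

$$q_k\,\mathbb E_{D_k}\|\pi(\theta';x)-\pi(\theta;x)\|_1\le8\operatorname{sp}\big(r(\theta')-r(\theta)\big)+8B\,\|C(\theta)^\top q-q\|_1.$$

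*Proof.* See Appendix B. □

Let $\mathcal N_\Theta(\theta)$ be the normal cone of $\Theta$, and define the gradient residual

$$g(\theta,q)=\operatorname{dist}\big(-\nabla r(\theta)^\top q,\ \mathcal N_\Theta(\theta)\big).$$

**Theorem 1.** *Suppose Assumptions 1–3 hold. Let $\theta=(w,b)\in\Theta$ and $y\in\mathbb R^N$, and let $q\in\mathcal Q$ satisfy $q^\top y=h(y)$. Put $\delta=\operatorname{sp}(r(\theta)-y)$. For any $b'$, put $\zeta=\operatorname{sp}(r(w,b')-y)$. Then*

$$S(w,b')\le18GBN^{3/2}g(\theta,q)+16GN(\delta+\zeta)+\min\big\{2\sqrt{L\zeta},\ 3L\sqrt N e^B\zeta\big\}.$$

*Moreover, some $b'$ has $\zeta=0$.*

*Proof.* See Appendix C. □

The bound is linear in the error $\delta$ left by training. Only the error $\zeta$ left by the repair appears under a square root. The theorem does not depend on how $(\theta,q,y)$ was found, so the repair can be appended to any method that makes $g$ and $\delta$ small. In general, passing from such primal-dual stationarity to Moreau stationarity loses a square root [11]; see Section 6.2.

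### 5.2 Communication and Sample Complexity

Let $\Delta=B+\log N$. For $\eta\in(0,1]$, set

$$\tau=\Big\lceil\frac L\eta\Big\rceil,\quad M=\Big\lceil\frac\Delta\eta\Big\rceil,\quad m_0=\Big\lceil\frac{NB^2}{\eta^2}\Big\rceil,\quad m_1=\Big\lceil\frac{8NG^2}{\eta^2}\Big\rceil,\quad m_2=8N\tau.\tag{4}$$

In this subsection, Assumptions 1–3 hold. Assumption 4 is added when the recursive estimator is used.

**Lemma 2 (Accuracy of Phase 1).** *With (4), the output $(\theta,y)$ of Phase 1 admits $q\in\mathcal Q$ with $q^\top y=h(y)$ such that*

$$\mathbb E\,g(\theta,q)\le7\eta,\qquad\mathbb E\operatorname{sp}(r(\theta)-y)\le18\eta.$$

*Proof.* See Appendix D. □

**Lemma 3 (Accuracy of Phase 2).** *Phase 2 takes $R=O(N^2\log(N/\alpha))$ rounds. For an absolute constant $c_0$,*

$$\mathbb E\operatorname{sp}(r(w,b')-y)\le4\alpha B+c_0B\sqrt{N/n}.$$

*Proof.* See Appendix E. □

**Theorem 2.** *For $\epsilon\in(0,1]$, use (4) with*

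$$\eta=\frac{\epsilon}{860\,GBN^{3/2}},\qquad \zeta_0=\min\Big\{\eta,\ \max\Big\{\frac{\epsilon^2}{16L},\frac{\epsilon e^{-B}}{6L\sqrt N}\Big\}\Big\},$$

*and take $\alpha=\zeta_0/(8B)$ and $n=\lceil4c_0^2B^2N/\zeta_0^2\rceil$. Then HierRepair satisfies $\mathbb E S(w,b')\le\epsilon$. It uses*

- *$O(L\Delta\eta^{-2}+R)$ rounds;*
- *$O(NL\Delta G^2\eta^{-4})$ gradient evaluations per class with the plain estimator, or $O(N\Delta(G^2+L^2)\eta^{-3})$ with the recursive estimator;*
- *$O(NB^2(\Delta\eta^{-3}+NL^2\Lambda))$ further samples per class, each used in at most $R$ forward passes.*

*Proof.* Lemma 3 gives $\mathbb E\zeta\le\zeta_0\le\eta$. By Lemma 2, the first two terms in Theorem 1 have expectation at most

$$126GBN^{3/2}\eta+304GN\eta\le430GBN^{3/2}\eta=\epsilon/2.$$

The last term is increasing and concave in $\zeta$, and it is at most $\epsilon/2$ at $\zeta_0$. Jensen's inequality gives $\mathbb ES\le\epsilon$.

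There are $M\tau+R$ rounds. The two estimators use at most $M\tau m_1$ and $M(m_1+2\tau m_2)$ gradient evaluations per class, respectively. The remaining samples number $Mm_0+n$ per class, and $\zeta_0^{-2}\le\eta^{-2}+256NL^2\Lambda$. Substituting (4) gives the stated counts. □

Since $\Lambda\le\epsilon^{-4}$, both versions use $\operatorname{poly}(N,B,G,L)\,\epsilon^{-4}$ samples. With the recursive estimator, all work beyond $O(\epsilon^{-3})$ takes place at one frozen $w$ and needs no backpropagation.

### 5.3 Lower Bound

**Theorem 3.** *Let $B\ge2$ and $0<\epsilon\le1/80$. Consider four areas with one class each, and let $\mathcal P$ be the full simplex. There are two instances satisfying Assumptions 1–4 with $G=L=1$ for which the following holds. If an algorithm draws at most $T$ samples in total and achieves $\mathbb ES\le\epsilon$ on both, then*

$$T\ge\frac{1}{384\,\epsilon^2\max\{2e^{-B},40\epsilon\}^2}=\Omega(\Lambda).$$

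*The algorithm may be randomized, may sample adaptively, and may use unlimited computation and communication.*

*Proof.* See Appendix F. □

Taking $B=\log(1/\epsilon)$ rules out every bound $\operatorname{poly}(N,B,G,L)\,\epsilon^{-c}$ with $c<4$. For $B\ge\frac12\log(1/\epsilon)$, we have $\Lambda\ge\epsilon^{-3}$. In this range, the recursive version matches the lower bound up to factors polynomial in $N,B,G,L$.

For smaller $B$, the term $\epsilon^{-3}$ dominates, and we do not prove that it is necessary under our assumptions. It is the optimal order for ordinary minimization with mean-square smoothness [1]. Similarly, $\epsilon^{-2}$ is the optimal number of exact gradient queries in smooth minimization [3].

## 6 EXAMPLES

The examples below are analytical. We ran no experiments.

### 6.1 One Class per Area and Partially Shared Data

Consider the population versions of the two data splits in [25], with $\mathcal P$ the full simplex. With one class per area, $\mathcal Q$ is the simplex. If a fraction $s$ of each area's data is drawn uniformly from all classes, then $\mathcal Q=\{(1-s)p+s\mathbf 1/N:p\in\mathcal P\}$. Theorem 2 covers both, with constants independent of $s$.

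Assumptions 1–4 hold for logistic regression and for networks with smooth activations, provided the inputs and $\mathcal W$ are bounded. A common shift of the logits gives Assumption 1. Like the theory in [25], ours does not cover nonsmooth activations.

With one class per area, the confusion matrix also determines the fair weights. At an exact stationary point, some maximizing $q$ satisfies $C^\top q=q$. Since $C$ is positive, $q$ is its unique stationary distribution and has full support. All areas therefore have the same loss at every exact stationary point.

### 6.2 The Square-Root Loss without Biases

Take scalar losses $r_1(w)=c+\lambda w$ and $r_2(w)=c-\lambda w$, with $\lambda=\sqrt{L\delta}$ and $\mathcal Q$ the simplex. Let $w=\lambda/(2L)$, $y=(c,c)$, and $q=(\frac12,\frac12)$. Then $g=0$ and $\operatorname{sp}(r-y)=\delta$. However, $\Phi=c+\lambda|w|$ has $S(w)=\sqrt{L\delta}$. A loss error of $\delta$ thus costs $\sqrt\delta$ at this point.

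### 6.3 Rarely Confused Classes

Take two pairs of classes. Let $e^{z_j}$ be proportional to $1/2$ for each class in the sample's own pair, and to $\gamma/2$ for the other two, where $\gamma=e^{-B}$. At $b=0$, the matrix $I-C$ has the eigenvalue $2\gamma/(1+\gamma)$ with eigenvector $(1,1,-1,-1)$. An argument that inverts $I-C$ therefore loses a factor of order $e^B$.

Now let $b=(0,0,v,v)$ with $v=\log(\delta/\gamma)$ and $\gamma\ll\delta\ll1$. The loss of the first pair rises by about $\delta$, while that of the second barely changes. The biases may have moved by nearly $B$, yet every prediction has moved by at most $2\delta$ in $\ell_1$ norm. Lemma 1 extends this behavior to arbitrary data.

## 7 CONCLUSION

For softmax classifiers under label skew, accurate loss estimates are needed only once, after training. The output biases can absorb the error of coarse estimates while keeping the weighted gradient small. This gives $O(\epsilon^{-2})$ rounds and lowers the best known sample exponent from 5 to 4, which is optimal among bounds polynomial in the logit range. We have not optimized the polynomial factors. Areas whose feature distributions differ within a class remain outside our analysis.

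## A PREREQUISITES TO PROOFS

When $w$ is fixed, we omit it from the notation. The first lemma holds for any class distributions, including empirical ones.

**Lemma 4 (Dependence on the Biases).** *Under Assumption 1, let $H(b)=b+r(b)$.*

1. *Each $H_i$ is convex and nondecreasing in every coordinate, and $H(b+c\mathbf 1)=H(b)+c\mathbf 1$.*
2. *We have $|H_i(b)-\log\sum_je^{b_j}|\le B$. In particular, $\operatorname{sp}(H(b))\le2B$.*
3. *We have $e^{-B}\operatorname{sp}(u)\le\operatorname{sp}(r(b+u)-r(b))\le2\operatorname{sp}(u)$.*
4. *For every $y$, there is $b^*$ with $\operatorname{sp}(r(b^*)-y)=0$.*

*Proof.* Parts 1 and 2 follow from $H_i(b)=\mathbb E_{D_i}\log\sum_je^{b_j+z_j-z_i}$.

The Jacobian of $H$ is $C$, and $C_{ij}(b)\ge e^{-B}\operatorname{softmax}(b)_j$. The rows of $C$ therefore share a common part of mass $e^{-B}$, so $\operatorname{sp}(Cu)\le(1-e^{-B})\operatorname{sp}(u)$. Integration gives

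$$\operatorname{sp}(H(b+u)-H(b))\le(1-e^{-B})\operatorname{sp}(u).$$

Part 3 follows by the triangle inequality. The map $b\mapsto H(b)-y$ is a contraction on $\mathbb R^N/\mathbb R\mathbf 1$ in the norm $\operatorname{sp}$, and its fixed point proves part 4. □

**Lemma 5 (Stationarity Certificate).** *Under Assumption 3, $S$ is $6L$-Lipschitz. For $\theta\in\Theta$, $q\in\mathcal Q$, and $\kappa=\Phi(\theta)-q^\top r(\theta)$,*

$$S(\theta)\le2g(\theta,q)+2\sqrt{L\kappa}.$$

*Proof.* The function $\Phi+L\|\cdot\|^2$ is $L$-strongly convex on $\Theta$. The point $\theta^+$ minimizes this function minus $2L\langle\theta,\cdot\rangle$. Hence $\theta\mapsto\theta^+$ is $2$-Lipschitz, and $S$ is $6L$-Lipschitz.

Let $t=\|\theta^+-\theta\|$ and $g=g(\theta,q)$. Strong convexity gives $\Phi(\theta^+)+\frac32Lt^2\le\Phi(\theta)$. Smoothness gives

$$\Phi(\theta^+)\ge q^\top r(\theta^+)\ge\Phi(\theta)-\kappa-gt-\tfrac L2t^2.$$

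Thus $Lt^2\le\kappa+gt$, so $t\le g/L+\sqrt{\kappa/L}$. □

We also use the identity

$$\nabla\ell_i(\theta;x)=\sum_j\big(\pi_j(\theta;x)-\mathbf 1\{j=i\}\big)\nabla_\theta\big(z_j(w;x)+b_j\big).\tag{5}$$

It implies $\|\nabla\ell_i\|\le2G$. For fixed $\theta$, the loss $\ell_i$ lies in an interval of length $2B$, so its variance is at most $B^2$. Finally, $\Phi\ge0$ and $\Phi(\theta^0)\le\Delta$.

## B PROOF OF LEMMA 1

*Proof.* Write

$$u=b'-b,\quad v=r(b')-r(b),\quad \beta=\operatorname{sp}(v),\quad\rho=\|C(b)^\top q-q\|_1\le2.$$

Let $\pi^t=\pi(b+tu;x)$ and $\bar C=\int_0^1C(b+tu)\,dt$. Then

$$v_i=\sum_j\bar C_{ij}(u_j-u_i).$$

At an index maximizing $u_i$, we have $v_i\le0$. Hence $v_i\le\beta$ for every $i$. Since $u=H(b')-H(b)-v$, Lemma 4 also gives $\operatorname{sp}(u)\le4B+\beta$.

Along the segment, $\frac d{dt}\pi_j^t=\pi_j^t(u_j-\langle\pi^t,u\rangle)$. The triangle inequality through $u_k$ gives $\|\frac d{dt}\pi^t\|_1\le2\sum_j\pi_j^t|u_j-u_k|$. Therefore

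$$\mathbb E_{D_k}\|\pi^1-\pi^0\|_1\le2\sum_j\bar C_{kj}|u_j-u_k|.\tag{6}$$

To bound the right-hand side, set $\phi_j=(u_k-u_j)_+$. Let $\chi_i$ equal $1$, $\frac12$, or $0$ according as $u_i$ is less than, equal to, or greater than $u_k$. Then $-\chi_i$ is a subgradient of the convex function $(u_k-\cdot)_+$ at $u_i$. Consequently,

$$\Gamma_{ij}:=\phi_j-\phi_i+\chi_i(u_j-u_i)\ge0,\qquad\Gamma_{kj}=\tfrac12|u_j-u_k|.$$

Keeping only row $k$ of a nonnegative sum, we obtain

$$\frac{q_k}2\sum_j\bar C_{kj}|u_j-u_k|\le\sum_{i,j}q_i\bar C_{ij}\Gamma_{ij}=q^\top(\bar C-I)\phi+\sum_iq_i\chi_iv_i.\tag{7}$$

The last sum is at most $\beta$.

The remaining term involves $\bar C$, whereas $\rho$ controls only $C(b)$. Here we use that $\phi_j$ is a nonincreasing function of $u_j$:

$$\frac d{dt}\langle\pi^t,\phi\rangle=\frac12\sum_{i,j}\pi_i^t\pi_j^t(u_i-u_j)(\phi_i-\phi_j)\le0.$$

Thus $\bar C\phi\le C(b)\phi$ in every coordinate. The entries of $C(b)^\top q-q$ sum to zero, so

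$$q^\top(\bar C-I)\phi\le q^\top(C(b)-I)\phi\le\tfrac\rho2\operatorname{sp}(\phi)\le\tfrac\rho2(4B+\beta)\le2B\rho+\beta.$$

The right-hand side of (7) is therefore at most $2B\rho+2\beta$. Combining this with (6) proves the lemma. □

## C PROOF OF THEOREM 1

*Proof.* Let $\theta'=(w,b')$ and $g=g(\theta,q)$. The normal cone is $\mathcal N_{\mathcal W}(w)\times\{0\}$ at both $\theta$ and $\theta'$. Its bias component is zero, so $\|C(\theta)^\top q-q\|_1\le\sqrt N g$. Also, $\operatorname{sp}(r(\theta')-r(\theta))\le\delta+\zeta$.

In (5), only $\pi$ depends on $b$. Summing Lemma 1 over the classes gives

$$\begin{aligned}g(\theta',q)&\le g+G\sum_kq_k\mathbb E_{D_k}\|\pi(\theta';x)-\pi(\theta;x)\|_1\\&\le9GBN^{3/2}g+8GN(\delta+\zeta).\end{aligned}$$

Next, we have

$$h(r(\theta'))\le h(y)+\max_i(r_i(\theta')-y_i),\qquad q^\top r(\theta')\ge h(y)+\min_i(r_i(\theta')-y_i).$$

Hence $\Phi(\theta')-q^\top r(\theta')\le\zeta$, and Lemma 5 yields

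$$S(w,b')\le18GBN^{3/2}g+16GN(\delta+\zeta)+2\sqrt{L\zeta}.\tag{8}$$

For the other term in the minimum, take $b^*$ from part 4 of Lemma 4. Part 3 gives $\operatorname{sp}(b'-b^*)\le e^B\zeta$. Adding a constant to $b^*$ does not change its losses, so we may arrange $\|b'-b^*\|\le\frac12\sqrt Ne^B\zeta$. Apply (8) to $b^*$, whose repair error is zero, and use that $S$ is $6L$-Lipschitz:

$$S(w,b')\le18GBN^{3/2}g+16GN\delta+3L\sqrt Ne^B\zeta.$$

Together with (8), this proves the theorem. □

## D PROOF OF LEMMA 2

*Proof.* Let $d^k=\theta^{k+1}-\theta^k$ and $\nu_k=\max_i\|J_i^k-\nabla r_i(\theta^k)\|$. Define

$$U_1=\frac1K\sum_{k<K}L^2\,\mathbb E\|d^k\|^2,\qquad U_2=\frac1K\sum_{k<K}\mathbb E\nu_k^2.$$

Both are finite, because the gradient estimates, and hence the steps, are bounded.

The objective in (2) is $2L$-strongly convex. Comparing its minimum with its value at $\theta^k$ gives

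$$h(\tilde y^{k+1})\le h(y^k)-2L\|d^k\|^2.\tag{9}$$

By smoothness and Young's inequality,

$$\|r(\theta^{k+1})-r(\theta^k)-J^kd^k\|_\infty\le\tfrac L2\|d^k\|^2+\nu_k\|d^k\|\le L\|d^k\|^2+\frac{\nu_k^2}{2L}.$$

Consider an epoch $\mathcal I=\{k_0,\dots,k_0+\tau-1\}$, and let $\xi=\|y^{k_0}-r(\theta^{k_0})\|_\infty$. Then $\mathbb E\xi\le\sqrt{NB^2/m_0}\le\eta$. For every $k\in\mathcal I$,

$$\|r(\theta^{k+1})-\tilde y^{k+1}\|_\infty\le\xi+\sum_{j\in\mathcal I}\Big(L\|d^j\|^2+\frac{\nu_j^2}{2L}\Big).\tag{10}$$

The function $h$ is $1$-Lipschitz in the maximum norm. Summing (9) over the epoch and applying (10) at its end, we get

$$\Phi(\theta^{k_0+\tau})\le\Phi(\theta^{k_0})+2\xi-L\sum_{j\in\mathcal I}\|d^j\|^2+\sum_{j\in\mathcal I}\frac{\nu_j^2}{2L}.$$

Sum over the $M$ epochs, take expectations, and multiply by $L/K$:

$$U_1\le\frac{L\Delta}K+\frac{2L\eta}\tau+\frac{U_2}2\le3\eta^2+\frac{U_2}2.\tag{11}$$

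For the plain estimator, $U_2\le4NG^2/m_1\le\eta^2/2$. For the recursive estimator, the error in each row is a martingale within an epoch. Orthogonality of its increments and Assumption 4 give

$$\mathbb E\nu_k^2\le\frac{4NG^2}{m_1}+\frac{NL^2}{m_2}\sum_{j=k_0}^{k-1}\mathbb E\|d^j\|^2.$$

In both cases, $U_2\le\eta^2/2+U_1/8$. Together with (11), this implies $U_1\le\frac72\eta^2$ and $U_2\le\eta^2$.

The optimality condition of (2) provides $q^{k+1}\in\mathcal Q$ with $(q^{k+1})^\top\tilde y^{k+1}=h(\tilde y^{k+1})$ and

$$-(J^k)^\top q^{k+1}-2Ld^k\in\mathcal N_\Theta(\theta^{k+1}).$$

Hence $g(\theta^{k+1},q^{k+1})\le3L\|d^k\|+\nu_k$. For the random output index,

$$\mathbb Eg\le3\sqrt{U_1}+\sqrt{U_2}\le7\eta.$$

Finally, we average (10) and use $\operatorname{sp}(\cdot)\le2\|\cdot\|_\infty$ and $\tau\le2L/\eta$:

$$\mathbb E\operatorname{sp}(r(\theta)-y)\le2\Big(\eta+\frac\tau L\Big(U_1+\frac{U_2}2\Big)\Big)\le18\eta.\qquad\square$$

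## E PROOF OF LEMMA 3

*Proof.* Condition on Phase 1. Shifting $y$ by a constant changes neither the spans nor the maximizers in $h(y)$.

*Optimization error.* Let $\hat H(b)=b+\hat r(b)$ and $\mathcal T(b)=-y+(1-\alpha)\hat H(b)$. By part 1 of Lemma 4, $\mathcal T$ is monotone and is a $(1-\alpha)$-contraction in the maximum norm. Let $b^\circ$ be its fixed point.

The normalization of $y$ and part 2 give $\|\mathcal T(-y)+y\|_\infty\le B$. Thus $\|b^\circ+y\|_\infty\le B/\alpha$, so $b^\circ$ lies in the cube. Moreover, $\hat r(b^\circ)-y=\alpha\hat H(b^\circ)$, whose span is at most $2\alpha B$.

For any $b$, let $c=\alpha^{-1}\max_i(\mathcal T_i(b)-b_i)$ and $b^\uparrow=b+c\mathbf 1$. Then

$$\mathcal T(b^\uparrow)=\mathcal T(b)+(1-\alpha)c\mathbf 1\le b^\uparrow.$$

Iterating $\mathcal T$ shows that $b^\uparrow\ge b^\circ$. The values $V(b)$ and $V(b^\circ)$ are the coordinate averages of $b^\uparrow$ and $b^\circ$. Hence

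$$V(b)-V(b^\circ)=\tfrac1N\|b^\uparrow-b^\circ\|_1\ge\tfrac1N\operatorname{sp}(b-b^\circ).$$

It follows that $\operatorname{sp}(b'-b^\circ)\le\alpha B$. Part 3 of Lemma 4 now gives $\operatorname{sp}(\hat r(b')-y)\le4\alpha B$.

*Rounds.* On an $N$-dimensional cube, the ellipsoid method minimizes a convex function to within a fraction $\kappa$ of its range using $O(N^2\log(N/\kappa))$ values and subgradients [2, Theorem 2.4]. The function $V$ is $(3/\alpha)$-Lipschitz in the maximum norm, so its range on our cube is at most $6B/\alpha^2$. Taking $\kappa=\alpha^3/(6N)$ gives the stated $R$.

*Statistical error.* Up to a term independent of $x$, the loss $\ell_i(b;x)$ equals

$$\psi_{i,b}(x)=\log\sum_j\operatorname{softmax}(b)_j\,e^{z_j-z_i}\in[-B,B].$$

Each event $\{\psi_{i,b}>t\}$ is a halfspace in the vector $(e^{z_j-z_i})_j$. Let $Z_i$ be the largest difference between empirical and true probabilities of such halfspaces under class $i$. Integration over $t\in[-B,B]$ gives $\sup_b|\hat r_i(b)-r_i(b)|\le2BZ_i$.

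A class of sets of VC dimension $d$ has expected uniform deviation $O(\sqrt{d/n})$ [21, Theorem 8.3.23], and here $d\le N+1$. Changing one sample changes $Z_i$ by at most $1/n$. The bounded differences inequality therefore gives

$$\mathbb E\max_iZ_i\le O(\sqrt{N/n})+\sqrt{\log N/(2n)}.$$

Thus $\mathbb E\sup_b\operatorname{sp}(\hat r(b)-r(b))\le c_0B\sqrt{N/n}$. Adding the two errors proves the lemma. □

## F PROOF OF THEOREM 3

*Proof.* Set

$$\gamma=\max\{2e^{-B},40\epsilon\}\le\tfrac12,\qquad t=4\epsilon\le\tfrac1{20},\qquad\mu=\frac1{2\log3}\log\frac{1+\gamma e^t}{1+\gamma e^{-t}}.$$

Then $0<\mu\le\gamma\sinh(t)/\log3\le\gamma t$.

*The instances.* The logits do not depend on $w$, so we consider only $b$. Pair the classes as $\{1,2\}$ and $\{3,4\}$. A sample carries a number $\omega\in\{\frac14,\frac34\}$. Its logits are $\log\omega$ for its own class, $\log(1-\omega)$ for the partner class, and $\log(\gamma/2)$ for the other two classes. Since $\log(3/(2\gamma))\le B$, a common shift puts them in $[0,B]$. Assumptions 2–4 hold with $G=L=1$.

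In instance $\sigma\in\{-1,1\}$, the probability of $\omega=\frac14$ is $\frac12+\sigma\mu$ for the first pair and $\frac12-\sigma\mu$ for the second. At $b=(0,0,v,v)$, with $c=\frac12\log(16/3)$,

$$r_1=r_2=c+\sigma\mu\log3+\log(1+\gamma e^v),$$

$$r_3=r_4=c-\sigma\mu\log3+\log(1+\gamma e^{-v}).$$

All four losses are therefore equal at $b^\sigma=(0,0,-\sigma t,-\sigma t)$.

*A nearly stationary point identifies $\sigma$.* Every entry of $C(b^\sigma)$ is at least $\gamma/8$. Given $u$, choose $i$ minimizing $u_i$. Convexity of $r_i$ gives

$$\Phi(b^\sigma+u)-\Phi(b^\sigma)\ge\sum_jC_{ij}(b^\sigma)(u_j-u_i)\ge\frac\gamma8\operatorname{sp}(u)\ge\frac\gamma8\operatorname{dist}(u,\mathbb R\mathbf 1).$$

Since $\Phi$ is convex, every subgradient at a point outside the line $b^\sigma+\mathbb R\mathbf 1$ has norm at least $\gamma/8\ge5\epsilon$.

Suppose $S(b)\le4\epsilon$. The vector $2(b-b^+)$ is a subgradient at $b^+$ and has norm $S(b)$. Hence $b^+$ lies on that line, and $\|b-b^+\|\le2\epsilon$. This gives

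$$|b_3-b_1+\sigma t|\le2\sqrt2\,\epsilon<t,$$

so $b_1-b_3$ has sign $\sigma$. By Markov's inequality, the algorithm identifies $\sigma$ with probability at least $3/4$ in each instance.

*Counting samples.* The laws of the two transcripts thus have total variation distance at least $1/2$. By Pinsker's inequality, their Kullback–Leibler divergence is at least $1/2$. A sample from any class contributes

$$2\mu\log\frac{1+2\mu}{1-2\mu}\le12\mu^2.$$

The chain rule, which allows an adaptive choice of classes, gives $12T\mu^2\ge1/2$. Since $\mu\le4\gamma\epsilon$, we conclude that $T\ge1/(384\gamma^2\epsilon^2)$. □
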